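\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\head}[1]{\medskip\emph{#1.}}
\newcommand{\claim}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\pf}{\smallskip\noindent Proof. }
\newcommand{\qed}{\hfill$\square$\smallskip}
\begin{document}

\title{Pseudogap and soft modes in the ground state of mean field\\
XY and Heisenberg spin glasses with random matrix exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We analyze rigorously the low energy sector of the rotation invariant Parisi
equations for $n$-component spins, at zero temperature and zero field. For
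Heisenberg spins the density of frozen fields $x$ vanishes as
$[\ln(1/|x|)]^{-4/(4+\pi)}$. For XY spins the order parameter has Pankov's
Ising exponent, and the density lies between two powers of $|x|$ with
exponents strictly between $0$ and $1$. For $n\ge4$ there is no pseudogap.
When the exchange couplings are independent Gaussian $n\times n$ matrices, we
prove that this solution gives the local fields and the Hessian spectrum of
the exact ground state in the thermodynamic limit. For $n=2,3$ the spectrum is
gapless but does not have a square root edge. The fraction of modes below
$\lambda$ is asymptotically proportional to
$\lambda^{3/2}[\ln(1/\lambda)]^{-\pi/(8+2\pi)}$ for Heisenberg spins, and is
smaller than $\lambda^{3/2}$ by a power for XY spins.
\end{abstract}
\maketitle

Weak local fields are rare in a marginally stable glass. In the Parisi
solution \cite{parisi} of the Sherrington-Kirkpatrick (SK) model \cite{sk}
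their density vanishes linearly at zero temperature \cite{sd}. Pankov
\cite{pankov} traced this pseudogap to a self-similar solution of the replica
symmetry breaking (RSB) equations, in which the rescaled Parisi parameter
diverges as $(1-q)^{-1/2}$ near overlap $q=1$. His analysis has recently been
extended to excited states \cite{dcl}. For Ising spins it is now proved that
RSB has infinitely many steps \cite{acz}, and that it is continuous
\cite{zhou,lopatto,hbchen,oai}.

Much less is known about continuous spins, although their ground states have
harmonic excitations whose spectrum one would like to know. The local fields
are bounded below by the Onsager reaction term \cite{pp,bm}, and Bray and Moore
obtained a Hessian spectrum with a square root edge at zero \cite{bm}. Franz,
Nicoletti, Parisi and Ricci-Tersenghi \cite{fnpr} related the soft modes to
the small cavity fields, and computed the spectrum in the replica symmetric
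phase in a random field, up to the transition. We know of no earlier
determination, rigorous or heuristic, of the small field behavior in the RSB
ground state.

The Ising argument does not carry over. There the marginality condition is
dominated by fields of order $\sqrt{1-q}$, so that power counting fixes the
linear law. A vector spin in a field $x$ has transverse susceptibility
$1/|x|$, and marginality is dominated by typical fields. The weak fields are
governed by the derivative of that condition, which contains the average of
$|x|^{-3}$. Three components are therefore critical. For $n=2$ dimensional
analysis does not determine the exponent, much as at jamming \cite{ckpuz}.
For $n=3$ the scaling solution flows logarithmically to a free fixed point,
and we compute the exponent exactly. We first prove these statements for the
Parisi equations, without assuming that RSB is continuous. We then transfer
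them to the ground state of the finite system.

\head{Model} Fix $n\ge2$. The spins $S_1,\dots,S_N$ are unit vectors in
$\R^n$, and the energy is $-H$, where
\begin{equation}
H(S)=\tfrac12S^{T}JS=\tfrac12\sum_{i,j}S_i\cdot J_{ij}S_j .
\label{model}
\end{equation}
The symmetric $nN\times nN$ matrix $J$ has density proportional to
$\exp(-\frac N4\tr J^2)$. Thus $\E H(S)H(S')=(S\cdot S')^2/2N$. The ground
state $S^*$ is almost surely unique up to sign, because the convex function
$J\mapsto\max H$ is differentiable almost everywhere. Put
$h_i(S)=S_i\cdot(JS)_i$. In the ground state $(JS^*)_i=h_iS_i^*$, so the $h_i$
are the instantaneous local fields. The Hessian $\mathcal H$ of the energy is
the compression of $\operatorname{diag}(h_i)-J$ to the tangent space at $S^*$,
which has dimension $(n-1)N$.

The order parameter is a nondecreasing, right continuous, integrable function
$\gamma:[0,1)\to[0,\infty)$ of the overlap, which we denote by $t$. It is the
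variable $\beta x$ of Ref.~\cite{pankov}. The Parisi equations are
\begin{align}
&\partial_tu+\tfrac12\left(\Delta u+\gamma(t)|\nabla u|^2\right)=0,
\qquad u(1,x)=|x|,\quad x\in\R^n,\label{pde}\\
&dX_t=\gamma(t)\nabla u(t,X_t)\,dt+dW_t,\qquad X_0=0,\label{sde}
\end{align}
where $W$ is a Brownian motion and $\gamma$ minimizes
\[
\cP(\gamma)=u(0,0)-\tfrac12\int_0^1t\gamma(t)\,dt .
\]
The vector $X_1$ is the frozen field. The model with scalar couplings
$J_{ij}S_i\cdot S_j$ leads to the same functional under the rotation invariant
Parisi ansatz. Theorem 1 concerns only the functional. Theorem 2 is proved
only for the model (\ref{model}).

We write $f\lesssim g$ if $f\le Cg$, and $f\asymp g$ if also $g\lesssim f$.
We write $f\sim g$ if $f/g\to1$. Bounds on densities are meant almost
everywhere.

\claim{Theorem 1} \emph{The functional $\cP$ attains its minimum. For every
minimizer $\gamma$, the field $X_1$ has a bounded radial density $p$, and the
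following holds as $t\to1$ and $x\to0$.}

(a) \emph{If $n=2$, there is $\theta\in(0,\frac12)$ such that}
\[
\gamma(t)\asymp(1-t)^{-1/2},\qquad |x|^{1-\theta}\lesssim p(x)\lesssim|x|^{\theta}.
\]

(b) \emph{If $n=3$, then $\gamma$ is continuous and strictly increasing on some
interval $[t_0,1)$, and for some $K>0$}
\[
\gamma(t)\sim\frac{2\sqrt\pi}{4+\pi}\,\frac1{\sqrt{1-t}\,\ln\frac1{1-t}},
\qquad
p(x)\sim K\Big(\ln\frac1{|x|}\Big)^{-\frac4{4+\pi}} .
\]

(c) \emph{If $n\ge4$, then $p(x)$ tends to a positive limit.}

\claim{Theorem 2} \emph{Let $\chi=(n-1)\E|X_1|^{-1}$. In the model
(\ref{model}), as $N\to\infty$, the empirical law of the fields $h_i(S^*)$
converges weakly in probability to the law of $\chi+|X_1|$. The empirical
spectral law of $\mathcal H$ converges in the same sense to a deterministic
law. As $\lambda\downarrow0$ its distribution function satisfies}
\begin{align*}
&\lambda^{2-\theta'}\lesssim\cN(\lambda)\lesssim\lambda^{3/2+\theta'}&&(n=2),\\
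&\cN(\lambda)\sim K'\lambda^{3/2}\Big(\ln\frac1\lambda\Big)^{-\frac{\pi}{8+2\pi}}&&(n=3),
\end{align*}
\emph{for some $\theta',K'>0$.}

\head{The RSB equations} We recall the standard calculus of
Eq.~(\ref{pde}) \cite{ac,chl}, whose proofs do not depend on the dimension.
For convex Lipschitz terminal data,
\begin{equation}
u(t,x)=\sup_{v}\E\Big[u\Big(1,x+W_1-W_t+\int_t^1\gamma v_s\,ds\Big)
-\tfrac12\int_t^1\gamma|v_s|^2ds\Big],
\label{control}
\end{equation}
where $v$ runs over bounded adapted controls. The solution is convex, has the
Lipschitz constant of its terminal data, and is smooth in $x$ for $t<1$.
Subtracting the equations for two sets of data gives
\begin{equation}
(\tilde u-u)(0,0)=\E\Big[(\tilde u-u)(1,\tilde X_1)
+\tfrac12\int_0^1(\tilde\gamma-\gamma)|\nabla\tilde u(t,\tilde X_t)|^2dt\Big],
\label{diff}
\end{equation}
where $\tilde X$ has drift $\frac\gamma2(\nabla u+\nabla\tilde u)$.

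The magnetization $M_t=\nabla u(t,X_t)$ is the optimal control. It is a
martingale with $dM=D^2u\,dW$. Put $\Gamma(t)=\E|M_t|^2$ and
$\chi(t)=\E\Delta u$. Here and below, derivatives under $\E$ are evaluated at
$(t,X_t)$, and tensor norms are Euclidean. It\^o's formula gives
\begin{equation}
\Gamma'=\E|D^2u|^2,\quad \chi'=-\gamma\Gamma',\quad \Gamma''=A-2\gamma B,\quad
A=\E|D^3u|^2,\quad B=\E\tr(D^2u)^3 .
\label{ito}
\end{equation}

By Eq.~(\ref{diff}), $\cP$ is Lipschitz in $L^1$, and its first variation is
$\frac12\int\delta\gamma\,(\Gamma-t)\,dt$. Let $\cS\subset[0,1)$ be the support
of $d\gamma$, with $\gamma(0-)=0$. For a minimizer,
\begin{equation}
G(t):=\int_t^1(\Gamma(s)-s)\,ds\ge0\ \text{ for all }t,\qquad G=0\ \text{ on }\cS .
\label{kkt}
\end{equation}
Thus every point of $\cS$ minimizes $G$. Since $\Gamma(0)=0$, this implies
\begin{equation}
\Gamma(t)=t,\qquad\Gamma'(t)\le1\qquad(t\in\cS).
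\label{stab}
\end{equation}
Equation~(\ref{stab}) also holds for a minimizer under a constraint
$\gamma\le L$, because moving mass of $d\gamma$ respects the constraint.

We use the notation
\[
\tau=1-t,\qquad\rho=\sqrt\tau,\qquad\sigma=\ln(1/\rho),\qquad r=|x|,\qquad\ell=r+\rho .
\]
The solution is radial. With $\mu=\partial_ru$, the eigenvalues of $D^2u$ are
$d=\partial_r\mu$ and, $n-1$ times, $c=\mu/r$. The coefficient $\gamma$ enters
the equation for $\mu$ only through the term $\gamma\mu d\ge0$. By the
comparison principle, $\mu$ increases with $\gamma$.

Suppose that $\gamma$ is constant on $[t,1)$, measure lengths in units of
$\rho$, and put $m=\gamma\rho$. The Cole-Hopf formula shows that, given
$X_t=x$, the field $y=X_1$ has density proportional to
\begin{equation}
\exp\left(m|y|-\tfrac12|y-x|^2\right),\qquad\text{and}\qquad
\mu=\langle\cos\Theta\rangle .
\label{ch}
\end{equation}
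The brackets average over this law, and $\Theta$ is the angle between $x$ and $y$.

\head{Scaling bounds} We first show that the order parameter cannot grow
faster than in the Ising scaling solution.

\claim{Lemma 1} \emph{A minimizer exists, and every minimizer satisfies
$\gamma(t)\le K_0/\rho$, where $K_0$ depends only on $n$.}

\pf We claim that in Eq.~(\ref{ch}), for $m\ge K_0$,
\begin{equation}
\mu>r/\sqrt{r^2+n-1}\qquad(r>0).
\label{large}
\end{equation}
For $m=1$ and large $r$, the component of $y$ along $x$ has mean $r+1+O(1/r)$.
Each transverse component has variance $1+1/r+O(r^{-2})$. Expanding the cosine
gives
\[
1-\mu=\frac{n-1}{2r^2}\Big(1-\frac1r\Big)+O(r^{-4}).
\]
This proves Eq.~(\ref{large}) for $r\ge r_0$ and all $m\ge1$. Given $|y|$, the
mean of $\cos\Theta$ is an increasing function of $r|y|$, with positive slope
at $0$ and limit $1$. The density of $|y|$ is $e^{-(|y|-m)^2/2}$ times an
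increasing function, so $|y|\ge m/2$ with probability tending to $1$,
uniformly in $r$. This proves Eq.~(\ref{large}) for $r\le r_0$ and large $m$.

If $\gamma(t)\rho\ge K_0$, comparison and Eq.~(\ref{large}) give
$1-|\nabla u|^2<\tau|D^2u|^2$ for all $x$. Then $1-\Gamma(t)<\tau\Gamma'(t)$,
so $t\notin\cS$ by Eq.~(\ref{stab}). The bound therefore holds on $\cS$. It
extends to all $t$ because $\gamma$ is constant on the gaps of $\cS$.

The same proof applies to minimizers under the constraint $\gamma\le L$, which
exist by compactness. As $L\to\infty$, a subsequence of them converges in $L^1$
by Helly's theorem and dominated convergence. The limit minimizes $\cP$.\qed

Fix a minimizer from now on. Let $g_\tau$ be the heat kernel, and put
\[
u^0=g_\tau*|x|,\qquad\eta(\rho)=\sup_{s\ge1-\rho^2}\gamma(s)\sqrt{1-s}\le K_0 .
\]

\claim{Lemma 2} \emph{We have $c\asymp1/\ell$ and, for each $j\ge1$,}
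\begin{equation}
|D^ju|\lesssim\ell^{1-j},\qquad
|D^j(u-u^0)|\lesssim\big(\eta(\rho)\rho/\ell\big)^{1/2}\ell^{1-j}.
\label{der}
\end{equation}

\pf For the first estimate we may truncate $\gamma$ and use the terminal data
$\sqrt{r^2+\epsilon^2}$, provided that the constants are uniform. Since
$|\nabla u|\le1$ and $\gamma\lesssim1/\rho$, interior parabolic estimates on
$[t,t+\tau/2]$ give $|D^ju|\lesssim\rho^{1-j}$. The function
$f=\partial_rc/r$ solves
\[
\partial_tf+\tfrac12\Big(f_{rr}+\frac{n+3}rf_r\Big)+\gamma\mu f_r+\gamma(3c+d)f=0
\]
and is negative at $t=1$. By the maximum principle in $\R^{n+4}$ we have
$f\le0$. Hence $0\le d\le c\le1/r$, which settles $j=2$.

For $j\ge3$, induction shows that $F=|D^ju|$ satisfies
\[
\left(\partial_t+\tfrac12\Delta+\gamma\nabla u\cdot\nabla\right)F
\ge-C\gamma\,(F/r+r^{-j}).
\]
In the region $r\ge L\rho$, the function $C'r^{1-j}(1+L\rho/r)$ is a
supersolution for large $L$ and $C'\ge1$. Indeed, its time derivative is
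$-C'Lr^{-j}/2\rho$, and all other terms are $O(C'r^{-j}/\rho)$ uniformly in
$L$. Choose $C'$ so that it dominates $F$ at $t=1$ and at $r=L\rho$. This
proves the first estimate. The lower bound on $c$ follows from
$\mu\ge\partial_ru^0$.

Since $1/\ell\asymp g_\tau*|x|^{-1}$, Duhamel's formula gives
\[
|\nabla(u-u^0)|\le\int_t^1\gamma(s)\,g_{s-t}*|D^2u(s,\cdot)|\,ds
\lesssim\eta(\rho)\rho/\ell .
\]
Interpolate between this bound and the first estimate on a ball of radius
$\ell/2$.\qed

Let $p_t$ be the density of $X_t$. A single function of the scale describes it
near the origin:
\[
P(\rho)=\int p_t(x)g_\tau(x)\,dx .
\]
By It\^o's formula its local exponent is
\begin{equation}
k:=-\frac{d\ln P}{d\sigma}=\frac{2\gamma}{P}\int p_t\,g_\tau\,r\mu\,dx\ \ge0 .
\label{flow}
\end{equation}

\claim{Lemma 3} \emph{For $\rho\le\frac12$ we have $k\asymp\gamma\rho$. For
$\ell\le\frac12$,}
\begin{equation}
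|\ln p_t(x)-\ln P(\ell)|\lesssim\eta(\ell)+\ell^2 .
\label{dens}
\end{equation}

\pf Girsanov's theorem and Eq.~(\ref{pde}) give the bridge formula
(compare \cite{hbchen})
\[
p_t(x)=g_t(x)\,\E\Big[\exp\int_{[0,t]}\big(u(t,x)-u(s,W_s)\big)\,d\gamma(s)
\,\Big|\,W_t=x\Big].
\]
The bridge is $sx/t$ plus a process that does not depend on $x$. Therefore
\begin{equation}
|\nabla\ln(p_t/g_t)|\le2\gamma(t).
\label{flat}
\end{equation}
Together with $\mu\asymp r/\ell$, this gives $k\asymp\gamma\rho$.

Put $t'=1-\ell^2\le t$ and $\eta=\eta(\ell)$. The forward equation is
$\partial_tp_t=\frac12\Delta p_t-\gamma\nabla u\cdot\nabla p_t-\gamma p_t\Delta u$, so
\begin{equation}
p_t(x)=\E\Big[p_{t'}(Y_{t'})\exp\Big(-\int_{t'}^t\gamma\,\Delta u(s,Y_s)\,ds\Big)\Big].
\label{fk}
\end{equation}
Here $Y$ runs backward in time from $Y_t=x$, with drift $-\gamma\nabla u$. By
Lemma 1, the variable $|Y_s-x|/\sqrt{1-s}$ has uniformly Gaussian tails. Lemma
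2 then gives $\E\Delta u(s,Y_s)\lesssim1/\ell$. The integral in
Eq.~(\ref{fk}) is thus nonnegative and has mean $O(\eta)$.

Drop this integral for an upper bound, and use Jensen's inequality for a lower
bound. By Eq.~(\ref{flat}) we get
$\ln p_t(x)=\ln p_{t'}(0)+O(\eta+\ell^2)$. The same estimate for $\ln P(\ell)$
follows directly from Eq.~(\ref{flat}).\qed

Equation~(\ref{fk}) also shows that $\sup p_t$ is nonincreasing. Hence $X_1$
has a bounded density $p$, which inherits Eq.~(\ref{dens}) in the limit
$t\to1$. In particular $M_1=X_1/|X_1|$ and $\Gamma(1)=1$.

To close the equations, define
\[
\cA(\rho)=\int_\rho^1P(r)r^{n-5}dr,\qquad\cB(\rho)=\int_\rho^1P(r)r^{n-4}dr .
\]

\claim{Lemma 4} \emph{For $t$ near $1$ we have $A\asymp\cA$ and $B\asymp\cB$.
If $\cS$ accumulates at $1$, then $\gamma\asymp\cA/\cB$ at the points of $\cS$
near $1$, and $\gamma\lesssim\cA/\cB$ at all $t$ near $1$.}

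\pf The function $P$ is nondecreasing in $\rho$, and $P(2\rho)\lesssim P(\rho)$.
Lemmas 2 and 3 give $A\lesssim\cA$ and $B\asymp\cB$. Since $c\asymp1/\ell$,
there is $L$ such that $c$ at least halves across $[r,Lr]$ whenever $r\ge\rho$.
Thus $\int_r^{Lr}(\partial_rc)^2\gtrsim r^{-3}$. Sum over these shells and use
$|D^3u|\ge|\partial_rc|$ to get $A\gtrsim\cA$.

For $t_1<t_2$ in $\cS$, two integrations by parts and
Eqs.~(\ref{kkt},\ref{stab}) give
\begin{equation}
\int_{t_1}^{t_2}(s-t_1)(t_2-s)(A-2\gamma B)\,ds=0 .
\label{gap}
\end{equation}
If points of $\cS$ approach $t_1$ from the right, it follows that
$\gamma(t_1)=A(t_1)/2B(t_1)$. Otherwise $t_1$ is the left end of a gap
$(t_1,t_2)$, on which $\gamma=\gamma(t_1)$. By the monotonicity of $P$,
\[
A(t_1)\lesssim A(s)\lesssim A(t_1)\frac{1-t_1}{1-s}\le A(t_1)\frac{t_2-t_1}{t_2-s}
\]
on this gap, and likewise for $B$. Equation~(\ref{gap}) now gives
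$\gamma(t_1)\asymp A(t_1)/B(t_1)$. Finally, $\cA/\cB$ is an average of $1/r$
over $[\rho,1]$ and increases with $t$. The upper bound therefore extends into
the gaps.\qed

This already proves Theorem 1(c). Let $n\ge4$. Either $\gamma$ is bounded, or
Lemma 4 gives $\gamma\lesssim\sigma$. In both cases $\eta\to0$ and
$\int k\,d\sigma<\infty$. So $P$ has a positive limit, and by
Eq.~(\ref{dens}) so does $p$.

\head{Marginal stability} For $n=2,3$ we must exclude a last gap of $\cS$ that
ends at $t=1$. As in Refs.~\cite{zhou,lopatto}, we compare the mean of
$\Gamma'$ over a gap with its values at the ends. For Heisenberg spins the
comparison rests on the following inequality, which has no small parameter.

\claim{Lemma 5} \emph{Let $n=3$. In the setting of Eq.~(\ref{ch}), put
$R=|y|$, $a=\langle R^{-1}\rangle$, $b=\langle R^{-2}\rangle$ and
$w=1-\mu^2$. Then for all $m,r\ge0$,}
\[
D:=\tfrac12d^2+c^2+b-w>0 .
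\]

\pf Let $\Phi(z)=\int_0^\infty e^{zR-R^2/2}dR$, so that $\Phi''=z\Phi'+\Phi$.
Given $z=m+r\cos\Theta$, the conditional means of $R^{-1}$ and $R^{-2}$ are
\[
a_z=\Phi'(z)/\Phi''(z),\qquad b_z=\Phi(z)/\Phi''(z)=1-za_z ,
\]
and $a_z$ decreases with $z$. We establish four relations.

First, differentiating the Cole-Hopf formula twice gives
\begin{equation}
d+2c=2a+mw .
\label{r1}
\end{equation}
Second, $z$ and $a_z$ are negatively correlated, so
\begin{equation}
b\ge1-a(m+r\mu).
\label{r2}
\end{equation}
At $r=0$ we have $d=c$ and $w=1$, and these relations give
$D\ge(2a+m)^2/6-ma>0$. From now on let $r>0$.

Third, we claim that
\begin{equation}
b+\alpha^2>(1+\alpha)^2a^2\qquad(0<\alpha\le\tfrac15).
\label{r3}
\end{equation}
Put $\kappa=(1+\alpha)^2$. By Jensen's inequality it suffices to show that
$f(z)=b_z+\alpha^2-\kappa a_z^2$ is positive. This holds near $z=-\infty$,
where $b_z/a_z^2\to2$. We have $a_z'=b_z-2a_z^2$ and $b_z'=a_z-b_z(z+2a_z)$.
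At a zero of $f$ these equations give
\[
a_zf'(z)=\kappa(2-\kappa)a_z^4-\alpha(2-\alpha)a_z^2+\alpha^2(1+\alpha^2).
\]
As a quadratic in $a_z^2$, the right side has discriminant
\[
-\alpha^3\left[4+3\alpha-4\alpha(2+\alpha)^2(1+\alpha^2)\right]
\le-\alpha^3(4-18\alpha)<0 .
\]
So $f'>0$ at every zero, and $f$ can have no first zero.

Fourth, put $s=a/r$ and $\nu=w-2ac=w-2\mu s$. We claim that
\begin{equation}
\mu\ge1-s,\qquad d\ge\nu\,(r+1/a).
\label{r4}
\end{equation}
The density of $R$ is $Z^{-1}R\sinh(rR)e^{mR-R^2/2}$, and
$\mu=\langle\coth(rR)\rangle-s$. Hence
\[
\delta:=\mu+s-1=\Phi'(m-r)/Z>0 .
\]
Let $\delta_1=\Phi(m-r)/Z$. An integration by parts in $Z$ gives
$1=ma+r(a+\delta_1)$, that is, $ms=1/r-a-\delta_1$. Insert
$w=(1+\mu)(s-\delta)$ in Eq.~(\ref{r1}) to get
\[
d=(1-\mu)\,s\,(r+1/a)-(1+\mu)(\delta_1+m\delta).
\]
The equation for $\Phi$ gives $\delta_1+m\delta=\delta(r+1/a_{m-r})$, and
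$a_{m-r}\ge a$. Since $(1-\mu)s-(1+\mu)\delta=\nu$, Eq.~(\ref{r4}) follows.

Now suppose that $D\le0$. Then $\nu>0$, because $c^2+b>2ac$.

Consider first $\mu\le0.53$. Equation~(\ref{r2}) gives
$ma\ge\mu^2(1-a/c)+c^2+d^2/2$. Substitute this in Eq.~(\ref{r1}) and use
$ad-wd^2/2\le a^2/2w$. The result is
\[
w\,(c/a)^2-V\,(c/a-1)-\frac1{2w}\le0,\qquad V=2-\frac{w\mu^2}{ac}.
\]
The discriminant must be nonnegative, so $V^2-4wV+2\ge0$. On the other hand,
$\mu(1-\mu)\le ac<w/2$ gives $1.189\le V\le2w$, and $w\ge0.719$. The convex
function $V+2/V$ is less than $2.872<4w$ at $V=1.189$. It is less than $4w$ at
$V=2w$, because $w^2>\frac12$. This is a contradiction.

Consider next $\mu\ge0.53$. By Eq.~(\ref{r4}) we have $d^2\ge4\nu^2/s$ and
$\nu=1+s^2-(\mu+s)^2\le s^2$. By Eq.~(\ref{r3}),
\[
D>2\alpha\mu s-\alpha^2-(\nu-2\nu^2/s).
\]
If $s\le\frac14$, the bracket is at most $s^2-2s^3$, and the choice
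$\alpha=s(1-s)$ gives $D>s^4$. If $s\ge\frac14$, the bracket is at most $s/8$,
and $\alpha=\frac15$ gives $D>s(0.4\mu-0.125)-0.04$. For
$\frac14\le s\le0.47$ the first term is at least $s(0.275-0.4s)$. This concave
function exceeds $0.04$ at both ends of the interval. For $s\ge0.47$ the first
term is at least $0.47\cdot0.087>0.04$. In every case $D>0$.\qed

\claim{Lemma 6} \emph{For $n=2,3$ the set $\cS$ accumulates at $1$.}

\pf Equation~(\ref{kkt}) rules out $\Gamma'>1$ throughout a neighborhood of
$1$. Away from the origin $D^2u\to D^2|x|$, so Fatou's lemma gives
\begin{equation}
(n-1)\E|X_1|^{-2}\le1 .
\label{fatou}
\end{equation}
Suppose that $\cS$ does not accumulate at $1$. Then $\gamma$ is bounded, and
by Lemma 3 the density $p$ is bounded below near $0$. For $n=2$ this
contradicts Eq.~(\ref{fatou}).

For $n=3$, Eq.~(\ref{fatou}) excludes $\gamma\equiv0$, for which its left side
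equals $2$. Let $t=\max\cS$, and average Lemma 5 over $X_t$. We obtain
\[
\tau=1-\Gamma(t)<\frac\tau2\left[\Gamma'(t)+2\E|X_1|^{-2}\right]\le\tau ,
\]
which is impossible.\qed

\head{Scaling solution for XY spins} Let $n=2$, and let a dot denote
$d/d\sigma$. Put $f=P/\rho$ and $\cC=\rho\cA\le\cB$. Then
\[
\dot\cB=f,\qquad\dot\cC=f-\cC,\qquad\dot f=(1-k)f .
\]
Let $\phi=f/\cB$ and $\psi=\cC/\cB\in[0,1]$. Lemmas 3, 4 and 6 give
$k\le C_1\psi$ for large $\sigma$. Since $\dot\psi\le\phi-\psi$,
\[
\frac d{d\sigma}\left(\ln\phi-C_1\psi\right)\ge1-(1+C_1)\phi .
\]
The quantity in brackets increases whenever it is sufficiently negative.
Therefore $\phi$ is bounded below. Since $k$ is bounded, we also have
$f\lesssim\cC$. It follows that
\begin{equation}
f\asymp\cC\asymp\cB,\qquad\dot\cB\asymp\cB,\qquad A\asymp P/\rho^2,\qquad B\asymp P/\rho .
\label{xy}
\end{equation}
By Lemma 4, $\gamma\rho\asymp1$ on $\cS$ near $1$.

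Let $(t_1,t_2)$ be a gap near $1$. On it
$\int k\,d\sigma\lesssim\gamma(t_1)\sqrt{1-t_1}\le K_0$, so $P$ is comparable to its
value $P_1$ at $t_1$. For $s$ in the gap, Eqs.~(\ref{ito},\ref{xy}) give
\[
\Gamma'(t_2)-\Gamma'(s)\ge P_1\Big(C^{-1}\ln\frac{1-s}{1-t_2}-C\Big).
\]
By Eq.~(\ref{stab}), the mean of the left side over the gap is
$\Gamma'(t_2)-1\le0$. Hence $1-t_1\lesssim1-t_2$. We conclude that
$\gamma\rho\asymp1$ and $k\asymp1$ for all $t$ near $1$.

The lower bound on $k$ and the exponential growth of $f\asymp\cB$ give, for
some $\theta\in(0,\frac12)$,
\begin{equation}
(\rho/\rho')^{1-\theta}\lesssim P(\rho)/P(\rho')\lesssim(\rho/\rho')^{\theta}
\qquad(0<\rho\le\rho'\le1).
\label{power}
\end{equation}
With Eq.~(\ref{dens}), this proves Theorem 1(a).

\head{Scaling solution for Heisenberg spins} Let $n=3$, and regard $P$ as a
nonincreasing function of $\sigma$. Now
\[
\cB=\int_0^\sigma P\,d\sigma',\qquad
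\rho\cA=\int_0^\sigma e^{\sigma'-\sigma}P\,d\sigma'\le\cB/\sigma ,
\]
where the last step is Chebyshev's integral inequality. Lemmas 3, 4 and 6 give
\begin{equation}
\eta\lesssim1/\sigma,\qquad k\lesssim1/\sigma .
\label{weak}
\end{equation}
The nonlinearity is therefore weak. Moreover $P$ varies slowly:
\[
1\le P(\sigma')/P(\sigma)\le\left[(1+\sigma)/(1+\sigma')\right]^C
\qquad(\sigma'\le\sigma).
\]
In particular $\rho\cA\asymp P$, and $\E\ell^{-j}\lesssim P\rho^{3-j}$ for $j=4,5$.

On a gap near $1$, one more application of It\^o's formula and Lemma 2 gives
\[
\Gamma'''=\E|D^4u|^2+O\left(\gamma\,\E\ell^{-5}+\gamma^2\,\E\ell^{-4}\right)
\ge P\rho^{-3}\left(C^{-1}-C\eta\right)>0 .
\]
For the lower bound we restricted the first term to $r\le\rho$ and compared $u$
with $u^0$. So $\Gamma'$ is strictly convex on the gap. But by
Eq.~(\ref{stab}) it has mean $1$ and is at most $1$ at both ends. Hence there
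are no gaps near $1$. On some interval $[t_0,1)$ we have $\Gamma(t)=t$, and
$\gamma=A/2B$ is continuous and strictly increasing.

The constants come from the free solution. Here $\Delta u^0=g_\tau*(2/r)$ and
$\Delta^2u^0=-8\pi g_\tau$. Consequently
$\int g_\tau\Delta u^0\,dx=2/(\sqrt\pi\rho)$, and integration by parts gives
\[
\int g_\tau\,x\cdot\nabla u^0\,dx=\frac{2\rho}{\sqrt\pi},\qquad
\int|D^3u^0|^2dx=\int|\nabla\Delta u^0|^2dx=\frac{16\sqrt\pi}\rho .
\]
For $r\ge\rho$, Lemma 2 gives $\tr(D^2u)^3=2r^{-3}[1+O(\sqrt{\rho/r})]$.
Equations~(\ref{der})--(\ref{flat}) and (\ref{weak}) now yield
\begin{align}
k&=\frac4{\sqrt\pi}\,\gamma\rho\,\big[1+O(\sigma^{-1/2})\big],\nonumber\\
A&=\frac{16\sqrt\pi}\rho\,P\,\big[1+O(\sigma^{-1/2})\big],\label{const}\\
B&=8\pi\cB+O(Q),\qquad Q=1+\int_0^\sigma\frac{P\,d\sigma'}{1+\sigma'} .\nonumber
\end{align}
In the integral for $A$, the scale $\sigma'$ has relative weight
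$O(e^{\sigma'-\sigma})$. For $\sigma'\ge\sigma/2$ the density at that scale is
$P(\sigma)[1+O((1+\sigma-\sigma')/\sigma)]$, and the remaining scales are
exponentially negligible.

We have $\cB\to\infty$. Otherwise $k\lesssim P/\cB$ would be integrable, $P$
would have a positive limit, and $\cB$ would diverge after all. Hence
$\varepsilon:=\sigma^{-1/2}+Q/\cB\to0$. Insert Eq.~(\ref{const}) in
$\gamma=A/2B$ and use $\dot\cB=P$:
\begin{equation}
\gamma\rho=\frac{P}{\sqrt\pi\,\cB}\,[1+O(\varepsilon)],\qquad
-\frac{d\ln P}{d\sigma}=\frac4\pi\,\frac{d\ln\cB}{d\sigma}\,[1+O(\varepsilon)] .
\label{rg}
\end{equation}

The second relation gives $P=\cB^{-4/\pi+o(1)}$. Hence
$\cB=\sigma^{\pi/(4+\pi)+o(1)}$, the function $Q$ is bounded, and
$\varepsilon=O(\sigma^{-2/5})$. Since $\dot\cB/\cB\le1/\sigma$, the error in
that relation is integrable. So $P\cB^{4/\pi}$ has a finite positive limit.
One more integration gives
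\begin{equation}
P\sim K\sigma^{-4/(4+\pi)},\qquad\cB\sim\frac{4+\pi}\pi\,\sigma P .
\label{heis}
\end{equation}
Equations~(\ref{dens}), (\ref{rg}) and (\ref{heis}) prove Theorem 1(b).

\head{Local fields} We return to general $n\ge2$ and record some consequences
of the solution. By Lemmas 1 and 4, together with Eq.~(\ref{power}) if $n=2$,
the function $\Gamma''$ is integrable. Thus $\Gamma'$ is positive, continuous
and of bounded variation on $[0,1]$. Lemmas 2 and 3 supply uniform
integrability near $x=0$, so $\chi(1)=\chi$ and
$\Gamma'(1)=(n-1)\E|X_1|^{-2}$. By Lemma 6 and Eq.~(\ref{stab}),
\begin{equation}
(n-1)\E|X_1|^{-2}=1\qquad(n=2,3).
\label{marg}
\end{equation}

Let $E_0=\cP(\gamma)$. Equations~(\ref{kkt},\ref{stab}) and Fubini's theorem
give
\[
\int\gamma\Gamma\,dt=\int t\gamma\,dt=\int t\gamma\Gamma'\,dt .
\]
We also have $u(0,0)=\E|X_1|-\frac12\int\gamma\Gamma$, as well as
$\E|X_1|=\E[M_1\cdot W_1]+\int\gamma\Gamma$ and
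$\E[M_1\cdot W_1]=\int\chi(t)\,dt=\chi+\int t\gamma\Gamma'$. Therefore
\begin{equation}
E_0=\E[M_1\cdot W_1],\qquad2E_0=\chi+\E|X_1| .
\label{energy}
\end{equation}

We measure the fields by lengthening a fraction $\alpha\in(0,1)$ of the spins
and letting the system choose which ones. Let $0\le\kappa\le\frac14$. Let
$NE_N(\kappa)$ be the maximum of $H(v)$ over the vectors $v$ that have
$|v_i|^2=1+2\kappa(1-\alpha)$ at $\lfloor\alpha N\rfloor$ sites and
$|v_i|^2=1-2\kappa\alpha$ at the others. Expanding in $\kappa$,
\begin{equation}
E_N(\kappa)=\max_S\Big[\frac{H(S)}N+\kappa\Lambda(S)\Big]+O(\kappa^2\|J\|),\qquad
\Lambda(S)=\max_{|T|=\lfloor\alpha N\rfloor}\frac1N\sum_i(1_{i\in T}-\alpha)h_i(S).
\label{lorenz}
\end{equation}
The norm $\|J\|$ is bounded with high probability, and $E_N(\kappa)$
concentrates around its mean.

We use the Parisi formula for vector spins \cite{panchenko}, in the
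self-overlap corrected form that Ref.~\cite{selfov} proves for convex
covariances. Our covariance is $\frac12(\tr\mathsf R)^2$ in terms of the
$n\times n$ overlap $\mathsf R$. Its gradient is a multiple of the identity, so
the order parameter is scalar. After a quadratic term is absorbed in the spin
measure, the formula reads as follows. For every probability measure $\varpi$
on $\{v\in\R^n:|v|^2\le2\}$,
\begin{multline}
\lim_{N\to\infty}\frac1{\beta N}\E\ln\int
\exp\Big[\beta H(v)-\frac{\beta^2N}4\Big(\frac{|v|^2}N-1\Big)^2\Big]d\varpi^{\otimes N}\\
=\inf_\zeta\Big\{U(0,0)-\frac12\int_0^2t\zeta\,dt+\frac\beta4\Big\}.
\label{parisi}
\end{multline}
The infimum is over nondecreasing $\zeta:[0,2]\to[0,\beta]$. The function $U$
solves Eq.~(\ref{pde}) on $[0,2]$ with coefficient $\zeta$ and
\[
U(2,x)=\frac1\beta\ln\int\exp\Big[\beta x\cdot v-\frac{\beta^2}2(|v|^2-1)\Big]d\varpi .
\]
Longer time intervals do not lower the infimum, because $|\nabla U|^2\le2$.

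Let $\varpi$ be the average of the uniform measures on our two spheres. The
function $H/N$ is $O(\|J\|)$-Lipschitz in $v/\sqrt N$, and for $\kappa>0$ the
penalty fixes the fraction of long spins as $\beta\to\infty$. Hence
$E(\kappa)=\lim_N\E E_N(\kappa)$ exists and is the limit of Eq.~(\ref{parisi})
as $\beta\to\infty$.

Choose $y$ with $\mathbb P(|X_1|>y)=\alpha$, and put
\[
I=1_{\{|X_1|>y\}}-\alpha,\qquad L=\E\left[I\,|X_1|\right].
\]

\claim{Lemma 7} \emph{We have $E(0)=E_0$ and $E(\kappa)=E_0+\kappa L+o(\kappa)$.}

\pf For the upper bound, take $\zeta=\min(\gamma,j)$ on $[0,1)$, then $\zeta=j$
up to time $1+y/\beta$, and $\zeta=\beta$ afterward. Integrate the last
interval by the Cole-Hopf formula. Up to the constant $y^2/4\beta$, what
remains has terminal data at most
\[
\max_v\left[x\cdot v-\tfrac y2(|v|^2-1)\right]\le|x|+\kappa F(x),\qquad
F(x)=(|x|-y)_+-\alpha(|x|-y).
\]
Let $\beta\to\infty$ and then $j\to\infty$. Equation~(\ref{diff}) gives
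$E(\kappa)\le E_0+\kappa\,\E F(\tilde X_1)$. As $\kappa\to0$, the gradients of
the convex functions $\tilde u$ are bounded and converge locally uniformly for
$t<1$. Hence $\E F(\tilde X_1)\to\E F(X_1)=L$.

For the lower bound we use a martingale test function, as in
Ref.~\cite{mourrat}. Suppose that $v$ takes values on the two spheres and is a
function of a Brownian motion $\tilde W$ on $[0,1]$. Suppose also that its
martingale $v_t$ satisfies $\E|v_t|^2=\Gamma(t)$ on $[0,1]$. Integration over a
small spherical cap shows that
\[
U(2,x)\ge x\cdot v-\tfrac\beta2(|v|^2-1)-C\beta^{-1}\ln(2+\beta|x|).
\]
Use $v_t$ as the control in Eq.~(\ref{control}) on $[0,2]$. For every $\zeta$,
the expression in braces in Eq.~(\ref{parisi}) is then at least
\[
\E[v\cdot\tilde W_1]+\frac12\int_0^1\zeta(\Gamma-t)\,dt
+\frac12\int_1^2(\beta-\zeta)(t-1)\,dt-O\Big(\frac{\ln\beta}\beta\Big).
\]
Both integrals are nonnegative, the first by Eq.~(\ref{kkt}). Thus
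$E(\kappa)\ge\E[v\cdot\tilde W_1]$. The choice $v=M_1$ gives $E(0)=E_0$.

For $\kappa>0$ take $v=\sqrt{1+2\kappa I}\,M_1$. Write
$v=\int_0^1Z_t\,dW_t$ and $\Gamma_\kappa(t)=\int_0^t\E|Z_s|^2ds$. The matrix
$Z_t$ is the gradient of the nonconstant function $\E[v\,|\,X_t=x]$, so
$\Gamma_\kappa'>0$ on $(0,1)$. We restore the required variance by the time
change
\[
\vartheta=\Gamma^{-1}\circ\Gamma_\kappa,\qquad
\tilde W_{\vartheta(t)}=\int_0^t\sqrt{\vartheta'}\,dW .
\]
By It\^o's isometry, $Z-D^2u$ is $O(\kappa)$ in $L^2(dt\,d\mathbb P)$. Hence
$\|\sqrt{\Gamma_\kappa'}-\sqrt{\Gamma'}\|_2$ and $\|\vartheta-t\|_\infty$ are
$O(\kappa)$. The difference $\Gamma'\circ\vartheta-\Gamma'$ is $o(1)$
uniformly and $O(\kappa)$ in $L^1$. It follows that
$\|\sqrt{\vartheta'}-1\|_2^2=o(\kappa)$. Using $\chi'=-\gamma\Gamma'$, we find
\begin{align*}
\E[v\cdot\tilde W_1]&=\int_0^1\sqrt{\vartheta'}\;\E\tr Z_t\,dt
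=\E[v\cdot W_1]+\frac12\int_0^1(\vartheta'-1)\chi(t)\,dt+o(\kappa)\\
&=\E[v\cdot W_1]+\frac12\int_0^1\gamma\,(\Gamma_\kappa-\Gamma)\,dt+o(\kappa)\\
&=E_0+\kappa\,\E\Big[I\,M_1\cdot\Big(W_1+\int_0^1\gamma M_t\,dt\Big)\Big]+o(\kappa).
\end{align*}
The last expectation is $L$.\qed

Write $\Lambda^*(J)=\Lambda(S^*)$. Lemma 7 and Eq.~(\ref{lorenz}) give
$\limsup_N\E\Lambda^*\le L$. In the other direction they produce only a
near-ground state with $\Lambda\approx L$. Two further steps lead to the exact
ground state.

First, $\Lambda^*$ concentrates:
\begin{equation}
\mathbb P(|\Lambda^*-\E\Lambda^*|\ge\delta)\le2e^{-N\delta^2/4}.
\label{conc}
\end{equation}
To see this, fix a configuration $S^0$. The gauge group $O(n)^N$ acts
transitively on configurations, and it preserves $\Lambda^*$ and the law of
$J$. By the weighted Kac-Rice formula \cite{aw}, $\Lambda^*$ is distributed as
$\Lambda(S^0)$ under the law with density proportional to
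\[
e^{-N\tr J^2/4}\,\det\mathcal H(S^0)\;1\{S^0\text{ maximizes }H\}
\]
on the linear space of matrices for which $S^0$ is a critical point. The
indicator defines a convex cone. On this cone $\mathcal H(S^0)$ is positive
semidefinite and linear in $J$, so its determinant is log-concave. The law is
thus log-concave relative to the Gaussian, and it obeys the same concentration
inequality \cite{ledoux}. Since $\Lambda(S^0)$ is $1$-Lipschitz in the
Hilbert-Schmidt norm, Eq.~(\ref{conc}) follows.

Second, let $v=v(J)$ attain $E_N(\kappa)$, and let $S^\kappa$ consist of the
directions of the $v_i$. By Lemma 7 and Eq.~(\ref{lorenz}), for large $N$ there
is an event $\Omega$ of probability at least $\frac12$ on which
\[
\|J\|\le C,\qquad H(S^\kappa)\ge H(S^*)-C\kappa N,\qquad
\Lambda(S^\kappa)\ge L-o_\kappa(1).
\]
Put $J'=J+\sqrt\kappa\,vv^T/N$. On $\Omega$, comparison with $S^\kappa$ shows
that every ground state $S'$ of $J'$ satisfies
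$1-(S'\cdot S^\kappa/N)^2\lesssim\sqrt\kappa$. Hence
$\Lambda^*(J')\ge L-o_\kappa(1)$.

The matrix $vv^T$ is a subgradient of a convex function of $J$. The map
$J\mapsto J'$ therefore does not decrease distances, so it is injective and
does not decrease Lebesgue measure. On $\Omega$ it changes the Gaussian density
by a factor of at least $e^{-C\sqrt\kappa N}$. Thus
\[
\mathbb P\left(\Lambda^*\ge L-o_\kappa(1)\right)\ge\tfrac12e^{-C\sqrt\kappa N}.
\]
Compare this with Eq.~(\ref{conc}), and let $N\to\infty$ and then $\kappa\to0$.
We conclude that $\Lambda^*\to L$ in probability.

The mean of the $h_i$ is $2H(S^*)/N$, which tends to $\chi+\E|X_1|$ by
Eq.~(\ref{energy}). So for every $\alpha$, the integral of the empirical
quantile function over $[1-\alpha,1]$ converges to the corresponding integral
for $\chi+|X_1|$. These integrals are concave in $\alpha$, and therefore the
quantiles converge. This proves the first assertion of Theorem 2.

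\head{Soft modes} For deterministic $S$ and $(h_i)$, the compression of $J$ to
the tangent space is a GOE matrix, and $\mathcal H$ is a diagonal deformation
of it. The Stieltjes transform at a fixed nonreal point deviates from its mean
by more than $\delta$ with probability at most $2e^{-c_\delta N^2}$ \cite{gz}.
As in Ref.~\cite{subag}, this permits a union bound over a net. The set of $S$
and of $h$ with $|h|\le C\sqrt N$ has a $\delta\sqrt N$-net of size $e^{O(N)}$.
For $\|J\|\le C$, the transform changes by $o_\delta(1)$ within a cell, by the
Hoffman-Wielandt inequality.

The deformed semicircle law \cite{pastur} therefore applies at $S^*$, although
$S^*$ depends on $J$. The spectral law converges, and its limit is determined by
\begin{equation}
\mathcal G(z):=(n-1)\int\frac{d\cN(\lambda)}{\lambda-z}
=(n-1)\,\E\frac1{\chi+|X_1|-z-\mathcal G(z)} .
\label{pastur}
\end{equation}
The limit is supported on $[0,\infty)$, because $\mathcal H$ is positive
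semidefinite.

Let $n=2,3$, and put $\xi=\chi+y-\mathcal G(-y)$ for $y>0$. By
Eq.~(\ref{marg}), Eq.~(\ref{pastur}) becomes
\begin{equation}
y=\xi^2\Psi(\xi),\qquad\Psi(\xi)=(n-1)\,\E\frac1{|X_1|^2(|X_1|+\xi)} .
\label{edge}
\end{equation}
The right side is an analytic bijection of $(0,\infty)$ with positive
derivative. So $\xi$ is the positive root for large $y$, and by analytic
continuation for all $y>0$. Also $y/\xi\to0$ as $y\to0$. Therefore
$\mathcal G(0-)=\chi$ and
\begin{equation}
F(y):=\int\frac{d\cN(\lambda)}{\lambda(\lambda+y)}=\frac{\xi-y}{(n-1)y}
\sim\frac{\xi}{(n-1)y}.
\label{stieltjes}
\end{equation}

For $n=3$, Theorem 1(b) gives
$\Psi(\xi)\sim8(4+\pi)K[\ln(1/\xi)]^{\pi/(4+\pi)}$. Thus
$F(y)\sim y^{-1/2}l(y)$, where $l(y)$ is a positive multiple of
$[\ln(1/y)]^{-\pi/(8+2\pi)}$. Since $l$ is slowly varying, Karamata's theorem
for Stieltjes transforms \cite{bgt} gives
\[
\int_0^y\frac{d\cN(\lambda)}\lambda\sim\frac2\pi\,y^{1/2}l(y),
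\qquad\text{and hence}\qquad\cN(y)\sim\frac2{3\pi}\,y^{3/2}l(y).
\]

For $n=2$, Eq.~(\ref{power}) gives $\Psi(\xi)\asymp P(\xi)/\xi$. Thus
$y\asymp\xi P(\xi)$ and $F(y)\asymp1/P(\xi)$. By Eq.~(\ref{power}) again, for
$T>1$ and small $y$,
\[
F(Ty)\lesssim T^{-\theta/2}F(y),\qquad F(y/T)\lesssim T^{1/2}F(y),
\]
with constants independent of $T$. In Eq.~(\ref{stieltjes}), the range
$\lambda>Ty$ contributes at most $2F(Ty)$, and the range $\lambda<y/T$ at most
$2F(y/T)/T$. For a large fixed $T$ the interval $[y/T,Ty]$ therefore carries at
least half of the integral, and $\cN(Ty)\gtrsim y^2F(y)$. Conversely,
$\cN(y)\le2y^2F(y)$. So $\cN(y)\asymp y\xi$, where
\[
y^{1/(1+\theta)}\lesssim\xi\lesssim y^{1/(2-\theta)} .
\]
Both exponents lie strictly between $\frac12$ and $1$. This completes the proof
of Theorem 2.

\head{Conclusion} The low energy sector of the zero temperature Parisi solution
changes character at three spin components. XY spins share the Ising
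divergence of the order parameter, but their pseudogap is sublinear.
Heisenberg spins have a logarithmic pseudogap with exponent
$4/(4+\pi)\approx0.560$, and for $n\ge4$ the pseudogap is absent. In the model
(\ref{model}) these results describe the exact ground state, and for $n=2,3$
they show that it has fewer soft modes than the square root law predicts.

Two questions remain open. For $n=2$ we have bounded the pseudogap by powers,
but we have not shown that it has a single exponent, which would follow from
convergence to a unique scaling solution. We also expect Theorem 2 to hold for
scalar couplings, but the proof given here uses the covariance of the matrix
model.

\end{document}
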